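# Dynamic Assortment Planning Under Nested Logit Models with Many Nests: The Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers assortments to $T$ customers who follow a nested logit model with $M$ nests, $N$ products per nest and unknown utilities. Chen, Shi, Wang and Zhou (2021) gave a policy with regret $\tilde O(\sqrt{MNT}+MN^2)$ and showed that the regret must depend on $M$. We determine exactly how much revenue can be guaranteed without that dependence. There is a function $\Psi$ of the optimal revenue $R^*$ such that one policy earns $T\Psi(R^*)-O(\sqrt T)$ for every $M$, while no policy guarantees a higher rate before $T=\Omega(M)$. The minimax regret lies between $c_NT-O(T^2/M)$ and $c_NT+O(\sqrt T)$. The constant $c_N$ is explicit and increases from $c_2=(5\sqrt5-11)/2\approx0.0902$ to $0.1544\ldots$. If all dissimilarity parameters are at least $\gamma$, the exact constant lies between $(1-\gamma)/16$ and $0.155(1-\gamma)$. The fraction of the optimal revenue that can be guaranteed is exactly $1/N$ for every $\gamma<1$, whereas it is $1$ under the multinomial logit model.

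## 1. Introduction

A retailer who decides which products to display has to anticipate how customers substitute among them. The multinomial logit (MNL) model is the usual starting point. The nested logit model refines it by grouping close substitutes into nests, such as the rooms of one hotel or the versions of one product. With known parameters, an optimal assortment is easy to compute under either model (Talluri and van Ryzin 2004, Davis et al. 2014).

The two models differ once the parameters must be learned from $T$ customers. Under MNL the minimax regret is $\Theta(\sqrt T)$, whatever the size of the catalog (Chen, Wang and Zhou 2021). For $M$ nests of $N$ products, Chen, Shi, Wang and Zhou (2021), henceforth CSWZ, give an upper bound of $\tilde O(\sqrt{MNT}+MN^2)$ and a lower bound of $\Omega(\sqrt{MT})$. They identify the dependence on $M$ as a basic difference between the models.

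These bounds say little while there are more nests than customers. Every selling season begins in that range, and a marketplace with a long tail of listings may never leave it. The upper bound then exceeds $T$. The lower bound, whose proof needs $M=O(T)$, implies only that the regret is at least an unspecified constant times $T$. It does not tell us whether the seller loses a negligible amount or nearly everything.

We answer this question. With revenues in $[0,1]$, the minimax regret satisfies

$$c_NT-\frac{200\,T^2}{M}\;\le\;\mathrm{Reg}(M,T)\;\le\;c_NT+C\sqrt T,\qquad \frac1{c_N}=\min_{0<y<N-1}\left\{\frac1y+\Big(1-\frac{1+y}{N}\Big)^{-N}\right\},\tag{1}$$

where $C$ is an absolute constant. More generally, for every $N$, every lower bound $\gamma$ on the dissimilarity parameters and every $\lambda$, we characterize the largest revenue rate $\Psi(\lambda)$ that can be guaranteed, free of $M$, on instances with $R^*\ge\lambda$.

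The worst case for $N=2$ is easy to describe. Let $\varphi=(1+\sqrt5)/2$. Each nest has weight $\varphi/M$ and two products, with revenues $1$ and $1/\varphi$. Its customers take the cheaper product whenever it is shown. In an unknown fraction $1/\varphi^2$ of the nests they also accept the expensive product when it is shown alone. A seller who knows those nests earns $0.472$ per period. A seller who does not know them earns $0.382$, with or without the cheap products. Equation (1) says that no two-product family forces a larger asymptotic loss.

The proofs rest on three points.

1. **A covering problem for one nest.** We ask for a random assortment that collects a prescribed share of a nest's surplus, whatever its utilities. A solution gives a policy. If there is no solution, duality gives a hard population of nests.

2. **A search over one number.** The policy estimates no utilities. It lowers a single revenue target whenever it falls too far behind. Epochs can be arbitrarily long, but an exponential supermartingale shows that a correct target is rarely abandoned. The cost is $O(\sqrt T)$, with no logarithms and no bound on the utilities.

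3. **A product posterior.** The logit denominator couples all nests in the likelihood. Attaching an exponential clock to each period removes the coupling and bounds the total value of adaptivity by $O(T^2/M)$.

### 1.1 Related works

Davis et al. (2014) showed that an optimal nested logit assortment is revenue-ordered within each nest, and Li et al. (2015) treated deeper trees. A single revenue threshold for all products was analyzed by Berbeglia and Joret (2020) and Aouad et al. (2018). With $k$ distinct revenues it earns at least $1/k$ of the optimum under any regular choice model. Our Lemma 1(a) applies the telescoping argument of Berbeglia and Joret to shifted revenues. Our explicit constructions adapt the idea of their tight example, in which cheap products shadow expensive ones. Those papers limit a heuristic or an efficient algorithm. Our bound is statistical and applies to every policy, in a model whose static problem is easy.

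Equal-revenue priors and the corresponding hedging weights are classical in prior-free revenue management (Bergemann and Schlag 2008, Ball and Queyranne 2009). Wang et al. (2024) study randomization in robust assortment optimization. Ahmadnejadsaein et al. (2026) compute exact minimax regret constants for MNL when only a few assortments may be tested.

On the learning side, we use the epochs of Agrawal et al. (2019), which CSWZ also use. Searching over one revenue level, with confidence tuned to the current precision, follows Chen, Wang and Zhou (2021) and Audibert and Bubeck (2009). To our knowledge, the bounds of CSWZ were the best available for the present problem, and neither side of (1) was known.

### 1.2 Notation and organization of the paper

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Subtracting a scalar from a vector subtracts it from each entry. The letter $C$ denotes an absolute constant.

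Section 2 defines the model and $\Psi$. Section 3 gives the policy, and Section 4 gives the matching lower bound. Section 5 evaluates the constants, and Section 6 concludes. The lemmas and Theorem 3 are proved after the references.

## 2. Model specification and reduction to a single nest

### 2.1 The nested logit model

There are $M$ nests with $N\ge2$ products each. Product $j$ of nest $i$ has a known revenue $r_{ij}\in[0,1]$.

Fix $\gamma\in[0,1]$, known to the seller, and put $\eta=1-\gamma$. Each nest has an unknown *type* $\tau=(v,\gamma')$. Here $v\in[0,\infty)^N$ is the vector of utilities, and the dissimilarity parameter $\gamma'\in(0,1]$ satisfies $\gamma'\ge\gamma$. Thus $\gamma=0$ is the unrestricted model of CSWZ, and $\gamma=1$ is MNL.

For a type, a set $S\subseteq[N]$ and a vector $x\in\mathbb R^N$, define

$$u(S)=\Big(\sum_{j\in S}v_j\Big)^{\gamma'},\qquad w_j(S)=\frac{u(S)\,v_j}{\sum_{k\in S}v_k},\qquad f(S,x)=\sum_{j\in S}w_j(S)x_j,\qquad f^*(x)=\max_Sf(S,x),$$

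with $0/0=0$. A subscript $i$ or $\tau$ indicates the nest or the type. Two properties are immediate.

- **(P1)** If $S'\subseteq S$, then $u(S')\le u(S)$ and $w_j(S')\ge w_j(S)$ for $j\in S'$. Hence removing all products with $x_j\le0$ from $S$ does not decrease $f(S,x)$.
- **(P2)** Multiplying $v$ by $s^{1/\gamma'}$ multiplies $u$, $w_j$ and $f$ by $s$. We call this *scaling the type by $s$*.

In period $t$ the seller offers $\mathbf S^{(t)}=(S_1,\dots,S_M)$. The customer buys product $j\in S_i$ with probability $w_{ij}(S_i)/(1+\sum_{i'}u_{i'}(S_{i'}))$, and otherwise buys nothing. The seller observes the choice and collects its revenue $r_t$. The expected revenue $R(\mathbf S)$ satisfies, for every $\lambda$,

$$R(\mathbf S)-\lambda=\frac{\sum_if_i(S_i,r_i-\lambda)-\lambda}{1+\sum_iu_i(S_i)}.\tag{2}$$

Let $R^*=\max_{\mathbf S}R(\mathbf S)$. The regret of a policy is $TR^*-\mathbb E\sum_tr_t$. We write $\mathrm{Reg}(M,T)$ for the infimum, over randomized policies, of the worst-case regret.

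CSWZ assume that $0<v_{ij}\le C_V$ for some $C_V\ge1$. Our results hold with or without this assumption. The upper bounds do not use it. The hard instances have $v_{ij}\le1$, and their zero utilities can be made slightly positive, because $R^*$ and the expected revenue of a fixed policy are continuous in $v$.

### 2.2 Reduction to a covering problem

Suppose that $R^*\ge\lambda$ and that the seller aims at a lower rate $\mu$. By (2), $\sum_if_i^*(r_i-\lambda)\ge\lambda$, and the aim is $\sum_if_i(S_i,r_i-\mu)\ge\mu$. This holds on average if each nest, with revenue vector $r$, uses a distribution $\pi$ such that

$$\mathbb E_{S\sim\pi}\,f_\tau(S,r-\mu)\ \ge\ \frac\mu\lambda\,f^*_\tau(r-\lambda)\qquad\text{for every type }\tau.\tag{3}$$

The substitutions $m=(r-\mu)/(1-\mu)$ and $z=(\lambda-\mu)/(1-\mu)$ lead to the following definition.

**Definition 1.** Let $z\in[0,1]$, $n\le N$ and $m\in[z,1]^n$. A *$z$-cover* of $m$ is a family of weights $p_S\ge0$, for $S\subseteq[n]$, such that

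$$\sum_Sp_S\,f_\tau(S,m)\ \ge\ f^*_\tau(m-z)\qquad\text{for every type $\tau$ on $n$ products.}\tag{4}$$

Its *mass* is $\sum_Sp_S$. Let $\kappa(z)$ be the supremum, over $n$ and $m$, of the least mass of a $z$-cover of $m$.

**Definition 2.** A pair $(\lambda,\mu)$ with $0\le\mu\le\lambda\le1$ and $\mu<1$ is *feasible* if $\mu\,\kappa\big(\frac{\lambda-\mu}{1-\mu}\big)\le\lambda$. Put

$$\Psi(\lambda)=\sup\{\mu:(\lambda,\mu)\text{ is feasible}\},\qquad c_{N,\gamma}=\sup_{0\le\lambda\le1}\,\big(\lambda-\Psi(\lambda)\big).$$

**Lemma 1.**

(a) Let $m_1\ge\dots\ge m_n\ge m_{n+1}=z>0$. The weights $p_{[j]}=1-m_{j+1}/m_j$, for $j\in[n]$, form a $z$-cover of $(m_1,\dots,m_n)$.

(b) The least mass in Definition 1 is attained. The function $\kappa$ is nonincreasing and right-continuous, and $\kappa(z)\le N(1-z^{1/N})$.

(c) We have
$$c_{N,\gamma}=\sup_{0<z<1}\frac{z\,(\kappa(z)-1)_+}{z+(\kappa(z)-1)_+}.$$

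By (b), a feasible pair stays feasible when $\mu$ decreases or $\lambda$ increases. Also, for every $\mu\in(0,1)$ there is a least $\lambda$ such that $(\lambda,\mu)$ is feasible. We denote it by $\Lambda(\mu)$.

## 3. A policy whose guarantee is free of the number of nests

Given $\mu\in(0,1)$, let $\lambda=\Lambda(\mu)$, $z=(\lambda-\mu)/(1-\mu)$ and $L_i=\{j:r_{ij}\ge\lambda\}$. Take a $z$-cover of the vector $\big((r_{ij}-\mu)/(1-\mu)\big)_{j\in L_i}$ with mass at most $\lambda/\mu$. Multiply its weights by $\mu/\lambda$ and put the remaining probability on $L_i$. This gives a distribution $\pi_i$ on subsets of $L_i$. It satisfies (3), because by (P1) the maximum defining $f_i^*(r_i-\lambda)$ is attained inside $L_i$.

> **Algorithm 1.** Set $J=\lceil\log_4T\rceil$ and $b=1$. For $k=1,\dots,J$ put
> $$\epsilon_k=2^{-k},\qquad B_k=2^{k+1}(J-k+1),\qquad n_k=4^{k+2}(J-k+1).$$
> Phase $k$ lasts $n_k$ periods, or until the season ends. It consists of *runs*, the last of which is interrupted when the phase ends. A run proceeds as follows.
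>
> 1. Set $\mu=b-\epsilon_k$ and $\nu=b-4\epsilon_k$. Compute $L_i$ and $\pi_i$ for this $\mu$.
> 2. Repeat the following *epoch*. With probability $\epsilon_k$ choose $(L_1,\dots,L_M)$, and otherwise draw $S_i\sim\pi_i$ for every $i$. Offer the chosen assortment until a customer buys nothing.
> 3. The run *fails* as soon as the sum of $r_t-\nu$ over its periods is at most $-B_k$. Then set $b\leftarrow\mu$ and start a new run.

The draws for different nests may be coupled in any way. A failure requires $\nu>0$, so $\mu$ always lies in $(0,1)$. Since $n_J\ge T$, the phases cover the season.

**Theorem 1.** For all $M$, $N$, $\gamma$, all $T\ge2$ and every instance, Algorithm 1 satisfies

$$\mathbb E\sum_{t=1}^Tr_t\ \ge\ T\,\Psi(R^*)-C\sqrt T.$$

In particular, its regret is at most $c_{N,\gamma}T+C\sqrt T$.

For $\gamma=1$, weight $1-z$ on the full set is a cover, so $\Psi(\lambda)=\lambda$. Theorem 1 then recovers the $O(\sqrt T)$ bound of Chen, Wang and Zhou (2021).

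### 3.1 Efficient computation

For $\gamma=0$, Theorem 2 will show that $\kappa(z)=N(1-z^{1/N})$. Thus $\Lambda(\mu)$ solves a monotone scalar equation, and Lemma 1(a) gives $\pi_i$ in closed form once the revenues are sorted.

For $0<\gamma<1$, an optimal cover solves a linear program with infinitely many constraints, and we do not claim that it can be found efficiently. Section 3.3 gives an explicit substitute.

### 3.2 Regret analysis

The main step is that a target below $\Psi(R^*)$ is rarely abandoned, however large the utilities are.

**Lemma 2.** Suppose a run in phase $k$ starts with $\mu<\Psi(R^*)$. Given the past, it fails with probability at most $e^{-\epsilon_kB_k}$.

*Proof of Theorem 1.* Let $\ell$ be the last phase reached. Let $b_k$ be the value of $b$ after phase $k$, with $b_0=1$.

We first bound $b_\ell$. Let $G_k$ count the failed runs of phase $k$ that have $\mu<\Psi(R^*)$. Every other failure leaves $b\ge\Psi(R^*)$. Hence $b_\ell\ge\Psi(R^*)-\sum_k\epsilon_kG_k$. A run that does not fail ends its phase, so Lemma 2 gives $\Pr[G_k\ge g]\le e^{-2g(J-k+1)}$. Therefore

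$$\mathbb E\,b_\ell\ \ge\ \Psi(R^*)-\sum_{k=1}^J2^{-k}\cdot2e^{-2(J-k+1)}\ \ge\ \Psi(R^*)-2^{-J}\ \ge\ \Psi(R^*)-T^{-1/2}.\tag{5}$$

Next we compare the revenue with $Tb_\ell$ on every sample path. Put $e_k=b_k-b_\ell\in[0,1]$. Phase $k$ has at most $1+e_{k-1}/\epsilon_k$ runs. In each of them $\nu\ge b_k-4\epsilon_k$, and the sum of $r_t-\nu$ is at least $-B_k-1$. All phases before $\ell$ have full length, so

$$\sum_tr_t\ \ge\ Tb_\ell+\sum_{k=1}^{\ell-1}n_ke_k-\sum_{k=1}^{\ell}\frac{B_k+1}{\epsilon_k}\,e_{k-1}-\sum_{k=1}^{\ell}(4n_k\epsilon_k+B_k+1).$$

The parameters satisfy $n_k\ge(B_{k+1}+1)/\epsilon_{k+1}$. The first sum therefore pays for the second, apart from the term $k=1$, which is at most $8J+2$. The last sum is $O(\sqrt T)$, because

$$\sum_{k\le J}2^k(J-k+1)\le4\cdot2^J\le8\sqrt T.$$

Taking expectations and using (5) proves the theorem. ∎

### 3.3 A single-threshold variant

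A measure on thresholds $a\in[z,1]$ induces weights on the sets $\{j:m_j\ge a\}$. The next lemma gives one measure that works for all $m$ and all $N$.

**Lemma 3.** Let $\gamma<1$ and $z>0$. If $z\ge\eta$, place mass $1-z$ at $a=z$. If $z<\eta$, place mass $\gamma$ at $a=z$ and density $\eta/a$ on $[z/\eta,1]$. This measure is a $z$-cover of every $m\in[z,1]^n$. Its mass is

$$\bar\kappa(z)=\begin{cases}1-z,&z\ge\eta,\\ \gamma+\eta\ln(\eta/z),&z<\eta.\end{cases}$$

Define $c_\infty$ by $1/c_\infty=\min_{y>0}\{1/y+e^{1+y}\}$. Then $c_\infty=0.1544\ldots$, and the numbers $c_N$ in (1) increase to $c_\infty$.

**Corollary 1.** Let $\gamma<1$. There is a policy with regret at most $(1-\gamma)c_\infty T+C\sqrt T$ that always applies one revenue threshold to all products. It does not need to know the nests.

*Proof.* Run Algorithm 1 with $\bar\kappa$ in place of $\kappa$, where $\bar\kappa(0)=\infty$, and use the same random threshold in every nest. The proof of Theorem 1 applies unchanged. We have $(\bar\kappa(z)-1)_+=\eta\,(\ln(\eta/z)-1)_+$. Substituting $z=\eta e^{-1-y}$ in the formula of Lemma 1(c) gives the constant $\eta c_\infty$. ∎

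## 4. A matching regret lower bound

**Theorem 2.**

(a) Fix $N$, $\gamma$ and $\Psi(\lambda)<\mu<\lambda$. There is a constant $C'$, depending only on these four numbers, with the following property. If $M\ge C'T$, then for every policy there is an instance with $R^*>\lambda$ on which $\mathbb E\sum_tr_t<\mu T$.

(b) Let $\gamma=0$. Then $\kappa(z)=N(1-z^{1/N})$ and $c_{N,0}=c_N$. Moreover, $\mathrm{Reg}(M,T)\ge c_NT-200\,T^2/M$ for all $M$, $N$ and $T$.

Theorems 1 and 2 together give (1) and the following corollary.

**Corollary 2.** For every $N$ and $\gamma$,

$$c_{N,\gamma}T\ \le\ \sup_M\mathrm{Reg}(M,T)\ \le\ c_{N,\gamma}T+C\sqrt T.$$

Also, $\mathrm{Reg}(M,T)/T\to c_{N,\gamma}$ whenever $T\to\infty$ and $T/M\to0$.

**Remark 1 (the range of $M$).** For fixed $N$ and $C_V$, the upper bound of CSWZ is $o(T)$ once $T/(M\log^2M)\to\infty$. So the range $T=o(M)$ is the right one up to logarithmic factors.

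**Remark 2 (deeper trees).** Lemmas 1(a) and 2 use only (P1) and the identity $\sum_{j\in S}w_j(S)=u(S)$. Both hold for a top-level nest of a $d$-level nested logit model with exponents in $(0,1]$. Indeed, $w_j(S)$ is then $v_j$ times a product of nonpositive powers of quantities that increase with $S$. Hence (1) holds at every depth, with $N$ the number of products under a top-level nest.

### 4.1 Construction of adversarial populations

A *population* is a revenue vector $r$ together with a distribution $q$ on finitely many types. It *blocks* $\mu$ if $r\in[\mu,1]^N$ and

$$\mathbb E_{\tau\sim q}\,f_\tau(S,r-\mu)\le\mu\qquad\text{for all }S\subseteq[N].$$

**Lemma 4.** If $(\lambda,\mu)$ is not feasible, then some population blocks $\mu$ and satisfies $\mathbb E_qf^*_\tau(r-\lambda)>\lambda$. If $\gamma>0$, all its types can be taken to have dissimilarity parameter exactly $\gamma$.

By the last sentence, for $\gamma>0$ the bound of Theorem 2(a) holds even when the seller is told every dissimilarity parameter.

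For $\gamma=0$ the population can be written down. Fix $z\in(0,1)$, and let $\rho=z^{1/N}$ and $m_j=\rho^{j-1}$, so that $m_{N+1}=z$. For a small $\delta>0$ and $k\in[N]$, type $k$ has dissimilarity parameter $\delta$ and utilities

$$v_j=0\quad(j<k),\qquad v_j=\delta^{N-j}\quad(j\ge k).$$

Define $q$ by $\Pr_q[k\le j]=m_N/m_j$ for $j\in[N]$.

Let $S$ have largest element $j$. If $k>j$, then $f_k(S,m)=0$. If $k\le j$, then as $\delta\to0$ we have $u_k(S)\to1$ and the choice concentrates on product $j$. So $f_k(S,m)\to m_j$ in that case. For every nonempty $S$ it follows that

$$\mathbb E_qf_k(S,m)\ \to\ m_j\cdot\frac{m_N}{m_j}=m_N.\tag{6}$$

Offering $\{k\}$ to type $k$ gives

$$\liminf_{\delta\to0}\mathbb E_qf_k^*(m-z)\ \ge\ \mathbb E_q[m_k-z]=\sum_{j=1}^N(m_j-m_{j+1})\Pr\nolimits_q[k\le j]=m_N\,N(1-\rho).\tag{7}$$

### 4.2 Reduction to average-case regret

Given a population, form a random instance as follows. Every nest gets the revenue vector $r$. The types are drawn independently from $q$ and scaled by $1/M$.

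Let $K$ be an upper bound on $u_\tau([N])$ over the types in the population. If $M\ge K$, every utility in the random instance is at most $1$.

**Lemma 5.** Suppose the population blocks $\mu$. On the random instance, the following hold.

(a) Every policy has $\mathbb E\sum_tr_t\le\mu T+(K^2+K)T^2/M$.

(b) If $\mathbb E_qf^*_\tau(r-\lambda)\ge\lambda-\zeta$ with $\lambda,\zeta\ge0$, then $\mathbb ER^*\ge\lambda-\zeta-K^2/(4M)$.

### 4.3 Proof of Theorem 2

(a) Choose $\mu'\in(\Psi(\lambda),\mu)$ and apply Lemma 4 to $(\lambda,\mu')$. Let $E$ be the event that $\sum_if_i^*(r-\lambda)>\lambda$. By (2), $R^*>\lambda$ on $E$. By Chebyshev's inequality, $\Pr[E]=1-O(1/M)$, with a constant that depends only on the population. Revenues are nonnegative, so Lemma 5(a) gives

$$\mathbb E\Big[\sum_tr_t\,\Big|\,E\Big]\ \le\ \frac{\mu'T+(K^2+K)T^2/M}{\Pr[E]}.$$

This is less than $\mu T$ once $M/T$ is large enough. Some instance in $E$ then has the required properties.

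(b) Average (4) over the explicit population and let $\delta\to0$. By (6) and (7), every $z$-cover of $m$ has mass at least $N(1-z^{1/N})$. Together with Lemma 1(b), this determines $\kappa$. Substituting $y=\kappa(z)-1$ in Lemma 1(c) gives $c_{N,0}=c_N$.

Now let $z$ attain the supremum in Lemma 1(c). Put

$$\mu=\frac z{z+\kappa(z)-1},\qquad\lambda=\mu+z(1-\mu),\qquad r=\mu+(1-\mu)m.$$

Then $\lambda=\mu\kappa(z)$ and $\lambda-\mu=c_N$.

Scale the explicit types by the common factor that makes $\max_S\mathbb E_qf_k(S,r-\mu)=\mu$. The population then blocks $\mu$. By (6), as $\delta\to0$ the factor tends to

$$\frac{\mu}{(1-\mu)m_N}\ \le\ \frac{\mu}{(1-\mu)z}\ =\ \frac\mu{c_N}\ \le\ \frac1{c_2}\ <\ 12.$$

So we may take $K=12$ for small $\delta$. By (7), $\mathbb E_qf_k^*(r-\lambda)\ge\mu\kappa(z)-o(1)=\lambda-o(1)$.

The worst-case regret is at least the average regret. Applying Lemma 5 and letting $\delta\to0$ gives

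$$\mathrm{Reg}(M,T)\ \ge\ c_NT-\frac{156\,T^2}{M}-\frac{36\,T}{M}.$$

This proves the claim for $M\ge12$. For $M<12$ the claimed bound is negative. ∎

**Remark 3 (the price of ignoring the nests).** Letting $T\to\infty$ in Corollary 1 shows that some single revenue threshold always earns at least $R^*-(1-\gamma)c_\infty$. For $\gamma=0$ this static bound is sharp. To see this, take the scaled population in the proof of (b), and create one nest of each type $k$, scaled further by $q_k$. A single threshold offers the same set in all nests, so by (2) it earns at most $\mu$. Meanwhile $R^*\ge\mu+c_N-o(1)$, and $c_N\to c_\infty$.

## 5. Numerical values and the dependence on $\gamma$

Table 1 evaluates (1). For $N=2$ the minimum is attained at $y=\sqrt5-2$, which gives $c_2=(5\sqrt5-11)/2$ and the example in the introduction. For large $N$, the seller loses almost a third of the optimal revenue on the extremal population.

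**Table 1.** The constant $c_N$ and the pair at which it is attained ($\gamma=0$, rounded).

| $N$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $c_N$ | 0.0902 | 0.1134 | 0.1306 | 0.1428 | 0.1544 |
| $\lambda$ | 0.472 | 0.473 | 0.475 | 0.476 | 0.478 |
| $\Psi(\lambda)$ | 0.382 | 0.360 | 0.344 | 0.333 | 0.323 |

The loss persists when the dissimilarity parameters are bounded away from zero. For $\gamma<1$ and $t\in[0,1]$, define

$$h(t)=\inf_{V\ge1}V^{-\eta}\big(1+(V-1)t\big)=\begin{cases}(t/\eta)^{\eta}\big((1-t)/\gamma\big)^{\gamma},&t\le\eta,\\ 1,&t\ge\eta.\end{cases}$$

For $\gamma=0$ this is read as $h(t)=t$. For $\gamma>0$ and $0<t\le\eta$, the infimum is attained at $V=\eta(1-t)/(\gamma t)$.

**Theorem 3.** Let $0<\gamma<1$.

(a) With $g=1-h$,
$$c_{2,\gamma}=\max_{0<a<\eta}\ \frac{g(a)}{\big(1+\sqrt{1+g(a)/a}\,\big)^2}.$$

(b) For every $N\ge2$, $\ (1-\gamma)/16\le c_{N,\gamma}\le(1-\gamma)c_\infty$.

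(c) For $0<\lambda\le1$,
$$\frac\lambda{\Psi(\lambda)}\ \le\ \min\big\{N,\ 2+(1-\gamma)\ln(1/\lambda)\big\},$$
and this is tight up to an absolute constant factor. Moreover, $\lambda/\Psi(\lambda)\to N$ as $\lambda\to0$.

Part (a) gives $c_{2,\gamma}\approx0.0612$, $0.0396$ and $0.0077$ at $\gamma=0.25$, $0.5$ and $0.9$.

The additive loss therefore vanishes linearly as the model approaches MNL. The guaranteed fraction $\inf_\lambda\Psi(\lambda)/\lambda$ behaves differently. It equals $1/N$ for every $\gamma<1$ and jumps to $1$ at $\gamma=1$. The value $1/N$ is approached on instances whose optimal revenue is small compared with the largest price.

## 6. Conclusions

While nests outnumber customers, the best revenue guarantee under the nested logit model is determined by a covering problem for a single nest. A policy that learns one number attains it up to $O(\sqrt T)$, and any improvement needs $\Omega(M)$ customers.

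Three questions remain open. For $N\ge3$ and $0<\gamma<1$ we characterize $c_{N,\gamma}$ exactly, but evaluate it only within a factor of $2.5$. The term $\sqrt T$ is necessary for $\gamma=1$, and we do not know whether it is necessary for $\gamma<1$. Finally, we do not determine the limit of $\mathrm{Reg}(M,T)/T$ when $T/M$ tends to a positive constant.

---

# Proofs of Statements

## A. Proof of Lemma 1

(a) Fix a type and a set $S$. By (P1),

$$f([j],m)\ \ge\ m_j\,u([j])\ \ge\ m_j\,u(S\cap[j])\ \ge\ m_j\sum_{k\in S,\ k\le j}w_k(S).$$

Multiply by $1-m_{j+1}/m_j$ and sum over $j$. The right side telescopes to $\sum_{k\in S}w_k(S)(m_k-z)=f(S,m-z)$.

(b) First let $z>0$. The covers of $m$ form a closed set, which is nonempty by (a), so the least mass is attained. The ratios $m_{j+1}/m_j$ have product $z/m_1\ge z$. By the AM–GM inequality, the cover in (a) has mass at most $n(1-z^{1/n})\le N(1-z^{1/N})$.

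If $z<z'$ and $m\in[z',1]^n$, then a $z$-cover of $m$ is also a $z'$-cover. So $\kappa$ is nonincreasing.

Now let $0\le z<1$ and $m\in[z,1]^n$. Let $m'$ consist of the entries larger than $z$. If there are none, the zero weights are a cover. Otherwise, for $z'$ slightly above $z$, the vector $m'$ has a $z'$-cover of mass at most $\kappa(z+)$. A limit point of these covers as $z'\downarrow z$ is a $z$-cover of $m'$. It also covers $m$, since by (P1) the entries equal to $z$ do not affect $f^*(m-z)$. Thus $\kappa(z)=\kappa(z+)$. This also extends the other claims to $z=0$.

(c) The constant $c_{N,\gamma}$ is the supremum of $\lambda-\mu$ over infeasible pairs, or $0$ if there are none. Pairs with $z=1$ are feasible, and pairs with $z=0$ contribute $0$.

For fixed $z\in(0,1)$ we have $\lambda-\mu=z(1-\mu)$. The pair is infeasible exactly when $\mu(\kappa(z)-1)>z(1-\mu)$. This means that $\kappa(z)>1$ and $\mu>z/(z+\kappa(z)-1)$. Taking the supremum of $z(1-\mu)$ gives the formula. ∎

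## B. Proof of Lemma 2

Write $\epsilon=\epsilon_k$, so that $\nu=\mu-3\epsilon$. If $\nu\le0$ the run cannot fail, so assume $\nu>0$. Since $\mu<\Psi(R^*)$, the pair $(R^*,\mu)$ is feasible, and hence $\lambda=\Lambda(\mu)\le R^*$. Put

$$F=\sum_if_i^*(r_i-\lambda),\qquad W=(\lambda-\mu)\sum_iu_i(L_i),\qquad X=\sum_if_i(S_i,r_i-\mu),$$

where $\mathbf S$ is the random assortment of one epoch.

By (2), $F\ge\lambda$. Since $S_i\subseteq L_i$, we have $0\le X\le F+W$. When $\mathbf S=(L_1,\dots,L_M)$, we have $X\ge W$. Hence (3) gives

$$\mathbb EX\ \ge\ (1-\epsilon)\frac\mu\lambda F+\epsilon W\ \ge\ \nu\big(1+\epsilon+\epsilon(F+W)\big).\tag{8}$$

The second inequality uses $(1-\epsilon)\mu\ge(1+2\epsilon)\nu$, $F/\lambda\ge\max\{1,F\}$ and $\nu\le1$.

Imagine that the run continues forever, and let $Y$ be the sum of $r_t-\nu$ over one epoch. Summing a geometric series over the number of purchases gives

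$$\mathbb E[e^{-\epsilon Y}\mid\mathbf S]=\frac{e^{\epsilon\nu}}{1+\sum_i\sum_{j\in S_i}w_{ij}(S_i)\big(1-e^{-\epsilon(r_{ij}-\nu)}\big)}.$$

Let $a=\epsilon/(1+\epsilon)$. For $x\in[0,1]$ we have $1-e^{-\epsilon x}\ge\epsilon x/(1+\epsilon x)\ge ax$. So the denominator is at least $1+aX$. Also,

$$\frac1{1+aX}\ \le\ 1-\frac{aX}{1+a(F+W)}\ =\ 1-\frac{\epsilon X}{1+\epsilon+\epsilon(F+W)}.$$

With (8), this yields $\mathbb Ee^{-\epsilon Y}\le e^{\epsilon\nu}(1-\epsilon\nu)\le1$.

The epochs of the run are independent and identically distributed. So $\exp(-\epsilon(Y_1+\dots+Y_n))$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever reaches $e^{\epsilon B_k}$ with probability at most $e^{-\epsilon B_k}$.

Every offered product has revenue above $\nu$. The running sum of $r_t-\nu$ therefore falls only in the last period of an epoch, and a failure can occur only there. ∎

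## C. Proof of Lemma 3

Fix a type, a set $S$ and a threshold $a>0$. Let $L=\{j:m_j\ge a\}$ and $S'=S\cap L$. We claim that

$$f(L,m)\ \ge\ \sum_{j\in S'}w_j(S)\,m_j\,h(a/m_j).$$

This is clear if $S'$ has total utility zero. Otherwise let $V=\sum_{j\in L}v_j\big/\sum_{j\in S'}v_j\ge1$. The products in $L\setminus S'$ have $m_j\ge a$, so

$$f(L,m)\ \ge\ \sum_{j\in S'}w_j(S')\,V^{\gamma'-1}\big(m_j+(V-1)a\big).$$

The claim follows from $V^{\gamma'-1}\ge V^{-\eta}$, the definition of $h$, and (P1).

Integrating the claim shows that a measure $p$ on thresholds is a $z$-cover of $m$ whenever

$$\int_{[z,x]}h(a/x)\,dp(a)\ \ge\ 1-z/x\qquad\text{for every entry $x$ of $m$.}\tag{9}$$

Put $t=z/x$, so that $t\ge z$. If $t\ge\eta$, then $h(t)=1$ and the atom at $z$ has mass at least $1-t$, so (9) holds.

If $t<\eta$, then (9) says that $\Phi(t)\ge0$, where

$$\Phi(t)=\gamma h(t)+\eta\int_{t/\eta}^1\frac{h(s)}s\,ds-1+t.$$

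Since $\Phi(\eta)=0$, it suffices to show that $\Phi'\le0$ on $(0,\eta)$. On this interval $th'(t)=h(t)(\eta-t)/(1-t)$ and $h(t)\le h(t/\eta)$. Hence

$$t\,\Phi'(t)\ \le\ t-\beta\,h(t/\eta),\qquad\text{where }\beta=\eta-\gamma\,\frac{\eta-t}{1-t}.$$

We have $\beta\ge t$ because $\gamma\le1-t$. We also have $\beta\ge\eta^2$ because $(\eta-t)/(1-t)\le\eta$.

The function $h$ is concave, being an infimum of affine functions, and it has $h(0)=0$ and $h(\eta)=1$. So $h(t/\eta)\ge\min\{1,t/\eta^2\}$. Therefore $\beta\,h(t/\eta)\ge t$, as required. ∎

## D. Proof of Lemma 4

Since $\kappa(z)>\lambda/\mu$, some $m\in[z,1]^n$ has no $z$-cover of mass $\lambda/\mu$. Put $r=\mu+(1-\mu)m$. Then no distribution $\pi$ on subsets of $[n]$ satisfies (3).

Each type imposes a closed condition on $\pi$, and the simplex is compact. So finitely many types already exclude every $\pi$. By the minimax theorem for finite games, there is a distribution $q$ on these types with

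$$\max_S\mathbb E_qf_\tau(S,r-\mu)\ <\ \frac\mu\lambda\,\mathbb E_qf^*_\tau(r-\lambda).$$

Scale all types by a common factor so that $\mu$ lies strictly between the two sides. If $n<N$, add products with revenue $1$ and utility $0$. This is the required population.

For the last claim, it suffices to show that if (4) holds for all types with parameter $\gamma>0$, then it holds for all types. We use the positive stable representation of nested logit (Cardell 1997).

Let $(v,\gamma')$ be a type with $\gamma<\gamma'<1$, and put $\alpha=\gamma/\gamma'\in(\gamma,1)$. Let $Z_1,\dots,Z_n$ be independent positive random variables with $\mathbb Ee^{-sZ_j}=e^{-s^\alpha}$. For $a_j\ge0$, the sum $\sum_ja_jZ_j$ has the law of $(\sum_ja_j^\alpha)^{1/\alpha}Z_1$. Also, $\theta=\mathbb EZ_1^\gamma$ is finite because $\gamma<\alpha$. With $\tilde v_j=v_j^{1/\alpha}Z_j$, it follows that for all $y>0$,

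$$\mathbb E\Big(\sum_{j\in S}\tilde v_j\,y_j^{1/\gamma}\Big)^{\gamma}=\theta\,\Big(\sum_{j\in S}v_j\,y_j^{1/\gamma'}\Big)^{\gamma'}.$$

The integrand is convex in $y$, so we may differentiate in $y_j$ under the expectation. At $y=(1,\dots,1)$ this gives $\mathbb E\tilde w_j(S)=\theta w_j(S)$, where tildes refer to the random type $(\tilde v,\gamma)$.

Hence $\mathbb E\tilde f=\theta f$ and $\mathbb E\tilde f^*\ge\theta f^*$. Averaging (4) over the random type gives (4) for $(v,\gamma')$. The case $\gamma'=1$ follows by continuity. ∎

## E. Proof of Lemma 5

(a) We may fix the policy's random seed. Attach a duration $\sigma_t$ to period $t$. Given the types and the past, it is exponential with rate $1+\sum_iu_i(S_i^{(t)})$ and independent of the customer's choice.

The joint density of duration $s$ and a purchase of product $j$ in nest $i$ is

$$w_{ij}(S_i^{(t)})\;e^{-s}\prod_{i'}e^{-s\,u_{i'}(S_{i'}^{(t)})}.$$

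Without its first factor, this expression is the joint density of duration $s$ and no purchase. It is then also the probability that $\sigma_t>s$. All three expressions factor over the nests.

Let $\mathcal H_t$ consist of the choices and durations before period $t$. It determines $\mathbf S^{(t)}$. By the factorization, the types are independent given $\mathcal H_t$ and $\{\sigma_t>s\}$.

Consider a nest with no sale before period $t$. Its likelihood factor lies in $[e^{-x},1]$, where

$$x=K(\sigma_1+\dots+\sigma_{t-1}+s)/M.$$

Its posterior is therefore at least $e^{-x}q$ pointwise. The population blocks $\mu$, and $0\le Mf_i(S,r-\mu)\le K$. So the posterior mean of $Mf_i(S_i^{(t)},r-\mu)$ is at most $e^{-x}\mu+(1-e^{-x})K\le\mu+Kx$.

At most $t-1$ nests have had a sale, and for each of them this mean is at most $K$. With $X_t=\sum_if_i(S_i^{(t)},r-\mu)$, we obtain

$$\mathbb E[X_t-\mu\mid\mathcal H_t,\ \sigma_t>s]\ \le\ Kx+\frac{K(t-1)}M.$$

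By (2), $\mathbb E[r_t-\mu]=\mathbb E[(X_t-\mu)\sigma_t]$. All rates are at least $1$, so $\Pr[\sigma_t>s\mid\mathcal H_t]\le e^{-s}$ and each duration has mean at most $1$. Thus

$$\begin{aligned}\mathbb E[r_t-\mu]&=\int_0^\infty\mathbb E\big[(X_t-\mu)\mathbf 1\{\sigma_t>s\}\big]\,ds\\ &\le\int_0^\infty e^{-s}\,\frac{K^2(t-1+s)+K(t-1)}M\,ds\ \le\ \frac{(K^2+K)\,t}M.\end{aligned}$$

Summing over $t$ proves (a).

(b) For each type, fix a set that attains $f_\tau^*(r-\lambda)$, and let $S_i$ be this set for nest $i$. Put

$$A=\sum_if_i^*(r-\lambda)-\lambda,\qquad U=\sum_iu_i(S_i).$$

Up to a constant, each is a sum of $M$ independent terms in $[0,K/M]$. So each has variance at most $K^2/(4M)$. The same bound holds for $1/(1+U)$, which is a $1$-Lipschitz function of $U$. By (2) and the Cauchy–Schwarz inequality,

$$\mathbb ER^*-\lambda\ \ge\ \mathbb E\frac A{1+U}\ =\ \mathbb EA\cdot\mathbb E\frac1{1+U}+\mathrm{Cov}\Big(A,\frac1{1+U}\Big)\ \ge\ -\zeta-\frac{K^2}{4M}.\qquad∎$$

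## F. Proof of Theorem 3

(a) Let $m_1\ge m_2\ge z>0$ and $a=m_2/m_1$. We show that the least mass of a $z$-cover of $(m_1,m_2)$ is

$$1-z/m_1+(1-z/m_2)\,g(a).\tag{10}$$

Put mass $1-z/m_2$ on the threshold $m_2$, and mass $1-z/m_1-(1-z/m_2)h(a)\ge0$ on the threshold $m_1$. This measure satisfies (9) and has mass (10).

Conversely, let $p$ be a cover and put $P=p_{\{2\}}+p_{\{1,2\}}$. The type with $v=(0,1)$ forces $P\ge1-z/m_2$. Next let $V$ attain $h(a)$, and take the type with $v=(1,V-1)$ and parameter $\gamma$. It has

$$f(\{2\},m)\ \le\ m_2V^\gamma\ \le\ f(\{1,2\},m)\ =\ m_1h(a).$$

So it forces $p_{\{1\}}+Ph(a)\ge1-z/m_1$. These two constraints show that the mass is at least (10).

For a fixed ratio $a$, expression (10) is largest at $m_1=1$. A single product needs mass at most $1-z$. Hence

$$\kappa(z)-1=\max_{z\le a\le1}\big\{g(a)-z\,(1+g(a)/a)\big\}.$$

Fix $a<\eta$, write $g=g(a)$, and let $y=g-z(1+g/a)$. The condition $y>0$ already implies $z<a$. By the Cauchy–Schwarz inequality, the minimum of $1/z+1/y$ subject to $y,z>0$ is $(1+\sqrt{1+g/a})^2/g$. Lemma 1(c) now gives (a).

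(b) The upper bound follows from $\kappa\le\bar\kappa$, as in Corollary 1. For the lower bound, note that $c_{N,\gamma}\ge c_{2,\gamma}$, and take $a=\eta/4$. Then

$$h(a)=4^{-\eta}\Big(1+\frac{3\eta}{4\gamma}\Big)^\gamma\ \le\ \Big(\frac{e^{3/4}}4\Big)^\eta\ \le\ 1-0.47\,\eta.$$

So $1/g\le2.13/\eta$, and (a) gives

$$\frac1{c_{2,\gamma}}\ \le\ \Big(\sqrt{1/g}+\sqrt{1/g+1/a}\Big)^2\ \le\ \frac{\big(\sqrt{2.13}+\sqrt{6.13}\big)^2}\eta\ <\ \frac{16}\eta.$$

(c) Since $\kappa\le N$, the pair $(\lambda,\lambda/N)$ is feasible. Next let $Q=2+\eta\ln(1/\lambda)$ and $\mu=\lambda/Q$. Then $z\ge\lambda/2$, so Lemma 3 gives $\kappa(z)\le1+\eta\ln(2/\lambda)\le Q$. This pair is also feasible, which proves the upper bound.

For the converse, every pair $(\lambda,\mu)$ has $z\le\lambda$. Hence

$$\lambda/\Psi(\lambda)\ \ge\ \max\{1,\kappa(\lambda)\}.\tag{11}$$

Let $1\le n\le N$ and $\rho\in(0,1)$ satisfy $\lambda\le\rho^n$, and put $m_j=\rho^{j-1}$ for $j\in[n]$. For $k\in[n]$, let type $k$ have parameter $\gamma$ and utilities $v_j=\rho^{k-j}\mathbf 1\{j\ge k\}$.

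If the largest element of $S$ is $k+l$ with $l\ge0$, then $f_k(S,m)\le(l+1)\rho^{\eta l}m_k$. If it is smaller than $k$, then $f_k(S,m)=0$. So for every $S$,

$$\sum_k\frac{f_k(S,m)}{m_k}\ \le\ \sum_{l\ge0}(l+1)\rho^{\eta l}=(1-\rho^\eta)^{-2}.$$

On the other hand, $f_k^*(m-\lambda)\ge m_k-\lambda\ge(1-\rho)m_k$. Dividing (4) for type $k$ by $m_k$ and summing over $k$ gives

$$\kappa(\lambda)\ \ge\ n\,(1-\rho)(1-\rho^\eta)^2.$$

Take $\rho=2^{-1/\eta}$ and $n=\min\{N,\lfloor\eta\log_2(1/\lambda)\rfloor\}$. Then $\kappa(\lambda)\ge n/8$, which holds trivially if $n=0$. With (11), this proves tightness up to a constant factor.

Finally, take $n=N$ and $\rho=\lambda^{1/N}$. This shows that $\kappa(\lambda)\to N$ as $\lambda\to0$. By (11) and the upper bound, $\lambda/\Psi(\lambda)\to N$. ∎
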